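\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{A Robust Queueing Network Analyzer\\ with Two-Sided Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a decomposition formula, with worst-case error bounds, for the mean steady-state population of a single-class open network of single-server queues with Markovian routing.
The network may have non-renewal arrivals, feedback and any number of coupled bottlenecks.
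The formula is a sum of one-dimensional robust queueing values, computed from the rates, the routing, the arrival indices of dispersion and the service-time variances. It is exact for Jackson networks.
We assume bounded indices of dispersion, exponential-type tails and traffic intensities bounded away from zero.
Up to an additive term governed by the burst sizes of the primitives, the true mean then lies between the values of the formula at two settings of its robustness parameter.
The ratio of these settings is polylogarithmic in the route length, the largest index of dispersion and $1/(1-\rho_{\max})$, and does not otherwise depend on the number of stations.
For Harrison--Reiman reflected Brownian motion with an arbitrary covariance matrix, the error is purely multiplicative, and polylogarithmic in the route length and the spread of the loads.
Both results follow from a sample-path comparison of the oblique reflection map with one-dimensional reflection maps.
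\end{abstract}

\section{Introduction}

Delays in service, manufacturing and communication systems are commonly predicted with open queueing networks (OQNs).
Realistic models can seldom be solved, so the usual practice is to decompose them.
One summarizes the traffic by means and variances, treats each station as a single queue, and adds the results.

This practice rests on the belief that second-order information and one-dimensional calculations suffice to describe congestion in a network.
The evidence comes from simulation and from limit theorems for a fixed network.
Neither tells us how wrong a decomposition can be when the network is large, many bottlenecks interact, and variability differs greatly across sources and time scales.
In this paper we construct a decomposition whose error for the mean total population can be bounded in that setting.
By Little's law, the bounds also apply to the mean total sojourn time.

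\subsection{Approximation Algorithms and Their Guarantees}

\subsubsection{Decomposition Approximations}

The Queueing Network Analyzer (QNA) of Whitt \cite{W83} describes each flow by its rate and one squared coefficient of variation (scv).
Suresh and Whitt \cite{SW90} showed that it can miss variability that passes through moderately loaded queues and reappears at a bottleneck.
Reiman \cite{R90} and Dai, Nguyen and Reiman \cite{DNR94} order the stations by load and regard the lighter ones as instantaneous switches.
In \cite{DNR94}, stations of similar load are not decomposed. They are analyzed together as a multidimensional reflected Brownian motion (RBM).

\subsubsection{Heavy-Traffic Limits and Bounds}

The RBM of Harrison and Reiman \cite{HR81} is the heavy-traffic limit of an OQN \cite{R84}, also in steady state \cite{GZ06,BL09}; see \cite{P25} for recent work on tightness.
Outside special cases \cite{HW87}, its stationary mean is obtained by numerical methods \cite{DH92} or by simulation \cite{BCSG21}.
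Dai, Glynn and Xu \cite{DGX23}, using the moment bounds of \cite{GCD24}, proved that a decomposition becomes exact for a fixed network with renewal inputs when the numbers $1-\rho_i$ vanish at widely separated rates.
That is the closest earlier justification of decomposition that we know.
Among non-asymptotic results, Harchol-Balter and Wolfe \cite{HW95} bound the mean delay with Poisson arrivals and constant service times by the Jackson formula.

\subsubsection{Robust Queueing and Indices of Dispersion}

Fendick and Whitt \cite{FW89} related the mean workload of a queue to the variance-time curve of its input.
Building on the robust queueing (RQ) approach of \cite{BBY15}, Whitt and You \cite{WY18} turned that relation into the approximation
\begin{equation}\label{rq}
Z^*(b)\equiv\sup_{t\ge0}\{b\,\sigma(t)-\eta t\}.
\end{equation}
Here $\sigma^2(t)$ is the variance of the net input over time $t$, $\eta$ is the spare capacity, and $b$ is a robustness parameter, normally $\sqrt2$.
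See \cite{Y26} for an extension to a queue with abandonment.

The robust queueing network analyzer (RQNA) of Whitt and You \cite{WY20} is our starting point.
It propagates the index of dispersion for counts (IDC) through the network, eliminates feedback that avoids more heavily loaded stations, and applies (\ref{rq}) at each queue.
It does well in their experiments, but it has no error bound, and they identify closely coupled bottlenecks as a weak point.
We show in \S\ref{sec:line} that it can be wrong by a factor of order $K/\log^4K$ on $K$ queues in series.

\subsubsection{An Analyzer with Error Bounds}

We keep (\ref{rq}) and change the queues to which it is applied.
Stations of similar load are eliminated gradually: a visit to such a station is counted with probability $1$, then $1/2$, then $1/4$, and so on.
Each level gives one variance-time curve per station, computed directly from the primitives.
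Taking the largest level in each group of stations and adding over the groups gives a number $\Psi(b)$.

Let $N$ be the steady-state population.
Assume bounded IDCs, exponential-type tails and traffic intensities bounded away from zero, as specified in (A1)--(A3) below.
Theorem \ref{thm:main} gives
\[
\Psi(c/\ell)-CB\;\le\;E[N]\;\le\;\Psi(C\ell^2)+C\ell^3B .
\]
Here $\ell$ is a logarithm of the route length, the largest IDC or scv, and $1/(1-\rho_{\max})$.
The term $B$ is a sum of burst sizes, one per station, and does not depend on the loads.
The constants depend only on the parameter $\kappa$ in the assumptions.
Thus, apart from the additive terms, the whole error of decomposition is covered by a polylogarithmic change in the robustness parameter.
For RBM, Theorem \ref{thm:rbm} gives multiplicative bounds for every covariance matrix, with absolute constants.

The bounds also cover the mean work that the network holds for any given server.
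They do not cover the queue length at an arbitrary single station, and they are far too wide to serve as numerical error bars.
What is new is their uniformity.
We know of no earlier decomposition with two-sided bounds that degrade only logarithmically in the size of the network and the variability of its inputs.

Several ingredients are borrowed.
The grouping by load is from \cite{R90,DNR94}, and the elimination of feedback is from \cite{W83,WY20}.
The minimality of the regulator is classical \cite{R84,CM91,KW96}, and safety stocks are a standard tool of network control \cite{H96}.
Telescoping resolvents over dyadic scales is a device of Littlewood--Paley theory.

\subsection{Organization}

In \S\ref{sec:model} we define the analyzer and state the bounds.
In \S\ref{sec:algebra} we develop the algebra of gradual elimination.
In \S\ref{sec:decomp} we decompose the reflection map and treat RBM.
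In \S\ref{sec:proof} we prove the bounds for queueing networks.
We give examples in \S\ref{sec:examples} and conclude in \S\ref{sec:concl}.

\section{The Model and the Analyzer}\label{sec:model}

Vectors are columns, a prime denotes transpose, $e_j$ is the $j$th unit vector, and inequalities are componentwise.

\subsection{The OQN Model}

There are $K$ single-server first-come first-served queues with unlimited waiting room.
The external arrival processes $A_{0,j}$ are independent stationary point processes with rates $\lambda_{0,j}\ge0$.
We write
\[
\bar A_j(t)\equiv A_{0,j}(t)-\lambda_{0,j}t,\qquad V_j(t)\equiv\Var(A_{0,j}(t))=\lambda_{0,j}\,t\,I_{a,j}(t),
\]
so that $I_{a,j}$ is the IDC (taken to be $0$ if $\lambda_{0,j}=0$).
Service times at queue $j$ are i.i.d.\ copies of $S_j/\mu_j$, where $S_j>0$ has mean $1$ and variance $c_{s,j}^2$.
Routing is Markovian, with a substochastic matrix $P$ of spectral radius less than $1$.
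Put
\[
R\equiv I-P',\quad \lambda\equiv R^{-1}\lambda_0,\quad \rho_j\equiv\lambda_j/\mu_j,\quad \delta_j\equiv\mu_j-\lambda_j,\quad \epsilon_j\equiv\delta_j/\lambda_j=(1-\rho_j)/\rho_j .
\]

We assume that a stationary version of the network is given on the whole time axis; see \cite{BF94,D95} for existence.
At each service completion at queue $j$, the route of the departing customer and the next service time at $j$ are drawn.
These draws are independent of each other, of the past, and of the entire external arrival processes.
Let $Q_j(t)$ be the number of customers at queue $j$, including any in service.

Fix a vector $h\ge0$ with $Ph\le h$, and let
\[
N\equiv h'Q(0).
\]
For $h=\one$ this is the total population.
For $h=(I-P)^{-1}e_i/\mu_i$ it is the work for server $i$ held anywhere in the network, with each remaining visit counted at its mean.

Let $\|X\|_\psi\equiv\inf\{u>0:E[e^{|X|/u}]\le2\}$.
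We assume that there are $\kappa\ge1$ and \emph{burst sizes} $\beta_j\ge1$ such that the following hold for all $j$.
\begin{enumerate}
\item[(A1)] $I_{a,j}$ is bounded, and $\|\bar A_j(t)\|_\psi\le\kappa\big(\sqrt{V_j(t)}+\beta_j\big)$ for all $t\ge0$.
\item[(A2)] $E[(S_j-x)^+]\le\beta_j\Pr(S_j>x)$ for all $x\ge0$.
\item[(A3)] $1/\kappa\le\rho_j<1$.
\end{enumerate}
We will use Bernstein's inequality \cite[Theorem 2.8.1]{V18} in the following form. For independent centered variables $X_j$ and an absolute constant $C$,
\begin{equation}\label{bern}
\Big\|\sum_jX_j\Big\|_\psi^2\le C\sum_j\|X_j\|_\psi^2 .
\end{equation}

\begin{remark}[The tail conditions]
Condition (A2) bounds the mean residual service time.
It holds with $\beta_j=1+c_{s,j}^2$ for deterministic, gamma and balanced-means hyperexponential distributions.
Renewal arrivals are covered by Corollary \ref{cor}(b).

Condition (A1) also holds, with $\beta_j=1$ and an absolute $\kappa$, for a doubly stochastic Poisson process whose intensity is a finite sum of independent symmetric two-state Markov processes.
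Indeed, the centered integral of one such process has $\psi$-norm comparable to its standard deviation.
For $t$ below the mean switching time this follows from boundedness, and for larger $t$ from the martingale decomposition.
Then (\ref{bern}) and the Poisson moment generating function give (A1).
So the IDCs may be arbitrarily large and vary over many time scales while $\kappa$ and $\beta_j$ stay fixed.
\end{remark}

\subsection{The Analyzer}\label{sec:analyzer}

Place $i$ and $j$ in the same \emph{group} if $\lceil\log_2\epsilon_i\rceil=\lceil\log_2\epsilon_j\rceil$.
Let $\cG_1,\dots,\cG_J$ be the nonempty groups, from the most lightly to the most heavily loaded.
Define
\[
T\equiv\max_j\frac{(R^{-1}\lambda)_j}{\lambda_j},\qquad m\equiv1+\lceil\log_2T\rceil,\qquad L\equiv Jm .
\]
The $j$th ratio is the mean number of visits made so far by a customer arriving at queue $j$, counting the current one.
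We call $T$ the \emph{route length}. In a feed-forward network it is at most the number of stations on the longest path.

There are $L$ \emph{stages} $k=(g-1)m+n$, with $1\le g\le J$ and $0\le n<m$.
We write $\cG(k)\equiv\cG_g$.
At stage $k$, each visit to queue $j$ is independently \emph{marked} with probability
\[
\alpha_{k,j}\equiv\begin{cases}0,&j\in\cG_1\cup\dots\cup\cG_{g-1},\\ 2^{-n},&j\in\cG_g,\\ 1,&j\in\cG_{g+1}\cup\dots\cup\cG_J.\end{cases}
\]
Unmarked visits should be thought of as taking no time.

Fix a stage $k$ and a station $i\in\cG(k)$.
The quantities below depend on $(k,i)$, and we show these subscripts only when needed.
Let $w_j$ be the probability that a customer who starts with a visit to $j$ has a first marked visit, and that it is to $i$.
The vector $w$ solves
\begin{equation}\label{w}
w_j=\alpha_{k,j}1_{\{j=i\}}+(1-\alpha_{k,j})(Pw)_j,\qquad 1\le j\le K .
\end{equation}
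With $w^2$ the componentwise square, set
\begin{align}
d&\equiv(I-P)w,\qquad \nu\equiv d_i\lambda_i,\qquad \eta\equiv d_i\delta_i=\nu\epsilon_i,\label{eta}\\
v_j&\equiv(Pw^2)_j-(Pw)_j^2+d_j^2c_{s,j}^2,\qquad
\sigma^2(t)\equiv\sum_jw_j^2V_j(t)+t\sum_j\lambda_jv_j .\label{sigma}
\end{align}
Let $Z^*_{k,i}(b)$ be given by (\ref{rq}) with this $\sigma$ and $\eta$. The analyzer is
\begin{equation}\label{Psi}
\Psi(b)\equiv\sum_{g=1}^J\ \max_{(g-1)m\le k<gm}\ \sum_{i\in\cG_g}h_iZ^*_{k,i}(b),
\end{equation}
and the point estimate of $E[N]$ is $\Psi(\sqrt2)$.
It requires $L$ inversions of $K\times K$ matrices and $mK$ scalar maximizations.

\subsection{The Error Bounds}

Let $I^*$ be the largest of $1$, the numbers $\sup_tI_{a,j}(t)$ and the scv's $c_{s,j}^2$. Put
\[
\ell\equiv\log_2\frac{2TI^*}{1-\rho_{\max}},\qquad B\equiv\sum_jh_j\beta_j .
\]

\begin{theorem}[Queueing networks]\label{thm:main}
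Under {\rm(A1)--(A3)}, there are constants $c,C>0$ depending only on $\kappa$ such that $J\le C\ell$ and
\begin{equation}\label{main}
J^{-1}\Psi(c)-CB\;\le\;E[N]\;\le\;\Psi(C\ell^2)+C\ell^3B .
\end{equation}
\end{theorem}

Since $\Psi$ is convex and $\Psi(0)=0$, we have $J^{-1}\Psi(c)\ge\Psi(c/J)$. This gives the form stated in the introduction.

\begin{corollary}[Multiplicative form]\label{cor}
{\rm(a)} Assume {\rm(A1)--(A3)}. Suppose that, for some $\phi\in[1/2,1)$, we have $V_j(ut)\le\kappa u^{2\phi}V_j(t)$ for all $j$, $t\ge0$ and $u\ge1$. Then, with constants depending only on $\kappa$ and $\phi$,
\[
c\,\ell^{-1}\Psi(\sqrt2)-CB\le E[N]\le C\ell^{2/(1-\phi)}\Psi(\sqrt2)+C\ell^3B .
\]
{\rm(b)} Assume {\rm(A2)} and {\rm(A3)}. Let each nonzero $A_{0,j}$ be a stationary renewal process with scv $c_{a,j}^2$, whose interarrival times are positive and, scaled to mean $1$, satisfy {\rm(A2)}.
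Let $\Psi_2$ be $\Psi(\sqrt2)$ computed with $I_{a,j}$ replaced by the constant $c_{a,j}^2$. Then, with constants depending only on $\kappa$,
\[
c\,\ell^{-1}\Psi_2-CB\le E[N]\le C\ell^4\Psi_2+C\ell^3B .
\]
\end{corollary}

For the Brownian model, take $P$ as above, any $\delta>0$, and any positive semidefinite matrix $\Gamma$.
Let $\lambda>0$ be any vector with $\lambda_0\equiv R\lambda\ge0$.
In a heavy-traffic limit the natural choice is the vector of limiting arrival rates, and $\lambda=R^{-1}\one$ is always available.
Define $\epsilon_j=\delta_j/\lambda_j$, the stages, $w$ and $\eta$ as before, and take $\sigma^2(t)=t\,w'\Gamma w$.
Then $Z^*(\sqrt2)=w'\Gamma w/(2\eta)$. We write $\Psi_\Gamma$ for the resulting value of $\Psi(\sqrt2)$.

\begin{theorem}[Brownian networks]\label{thm:rbm}
Let $Q$ be a stationary RBM in the orthant with reflection matrix $R=I-P'$, drift $-R\delta$ and covariance matrix $\Gamma$. Then $J\le2+\log_2(\epsilon_{\max}/\epsilon_{\min})$ and, for an absolute constant $C$,
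\[
\frac{\Psi_\Gamma}{12\pi J}\;\le\;E[h'Q(0)]\;\le\;C\log^2(2T)\,\log\Big(\frac{2T\epsilon_{\max}}{\epsilon_{\min}}\Big)\,\Psi_\Gamma .
\]
\end{theorem}

In particular, if the route length and the ratio $\epsilon_{\max}/\epsilon_{\min}$ are bounded, then $\Psi_\Gamma$ is correct to within a constant factor in every dimension and for every $\Gamma$.

\section{Gradual Feedback Elimination}\label{sec:algebra}

This section uses only $P$, $\lambda$ and $\delta$ unless the primitives are mentioned.
Let $\sA_k\equiv\mathrm{diag}(\alpha_{k,j})$ for $k<L$, and $\sA_L\equiv0$.
Define the nonnegative matrices
\[
G_k\equiv(R+P'\sA_k)^{-1}=\sum_{p\ge0}\big(P'(I-\sA_k)\big)^p,\qquad
H_k\equiv(R+\sA_kP')^{-1}=\sum_{p\ge0}\big((I-\sA_k)P'\big)^p,
\]
and $M_k\equiv\sA_kG_k$.
By (\ref{w}), row $i$ of $M_k$ is $w_{k,i}'$ for $i\in\cG(k)$.
Note that $M_0=I$ and $M_L=0$.

For $k=(g-1)m+n$, let $F_k$ be the diagonal matrix that vanishes outside $\cG(k)$ and whose entries on $\cG(k)$ are $1/2$ if $n<m-1$ and $1$ if $n=m-1$.
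Then $F_k\sA_k=\sA_k-\sA_{k+1}$.

\begin{lemma}[Consecutive stages]\label{lem:alg}
The following hold.
\begin{enumerate}
\item[\rm(a)] $h'M_k\le h'$.
\item[\rm(b)] $M_kP'=\sA_kP'H_k$ and $RH_k=I-M_kP'$.
\item[\rm(c)] $M_k-M_{k+1}=RH_{k+1}F_kM_k$.
\item[\rm(d)] $H_{k+1}F_k\sA_k\lambda\le\lambda$, and the left side vanishes on all groups later than $\cG(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $I-M_k=(G_k^{-1}-\sA_k)G_k=R(I-\sA_k)G_k$. Since $h'R\ge0$, this gives (a).
The series show that $G_kP'=P'H_k$, and (b) follows from this and $(R+\sA_kP')H_k=I$.

Since $G_k^{-1}=G_{k+1}^{-1}+P'(\sA_k-\sA_{k+1})$,
\[
(M_k-M_{k+1})G_k^{-1}=(I-M_{k+1}P')(\sA_k-\sA_{k+1})=RH_{k+1}F_k\sA_k ,
\]
which is (c).

For (d), first let $n<m-1$. Then $F_k\sA_k\le\sA_{k+1}$, and
$H_{k+1}^{-1}\lambda=\lambda_0+\sA_{k+1}(\lambda-\lambda_0)\ge\sA_{k+1}\lambda$.
Multiplying by $H_{k+1}\ge0$ gives the inequality.
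If $n=m-1$, then $F_k\sA_k\lambda\le\lambda/T$ and $H_{k+1}\lambda\le R^{-1}\lambda\le T\lambda$.
Finally, if $j$ is in a later group, then $\alpha_{k+1,j}=1$. So row $j$ of $H_{k+1}$ is $e_j'$, and $e_j'F_k=0$.
\end{proof}

\begin{lemma}[A single stage]\label{lem:one}
Fix $k$ and $i\in\cG(k)$. Then $0<d_i\le\alpha_{k,i}$, and
\begin{equation}\label{flow}
w'\lambda_0\le\nu,\qquad\sum_j|d_j|\lambda_j\le2\nu,\qquad\sum_j|d_j|\delta_j\le3\eta .
\end{equation}
In the queueing model, $\sigma^2(t)\le2I^*\nu t$.
\end{lemma}

\begin{proof}
The vector $d'=w'R$ is row $i$ of $M_kR=(I-M_kP')\sA_k$.
Hence $d_i\le\alpha_{k,i}$, $d_j\le0$ for $j\ne i$, and $d_j=0$ on the groups earlier than $\cG(k)$.
Since $w=(I-P)^{-1}d$ and $w_i>0$, we must have $d_i>0$.
Next,
\[
0\le w'\lambda_0=d'\lambda=\nu-\sum_{j\ne i}|d_j|\lambda_j .
\]
This proves (\ref{flow}), because $\epsilon_j\le2\epsilon_i$ whenever $d_j\ne0$.

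If all IDCs and scv's equal $1$, then the traffic equations and $Pw=w-d$ give
\begin{equation}\label{jack}
\frac{\sigma^2(t)}{t}=\sum_j\lambda_j\big(w_j^2-(w_j-d_j)^2+d_j^2\big)=2\sum_j\lambda_jd_jw_j\le2\nu .
\end{equation}
In general, $\sigma^2(t)$ is at most $I^*$ times its value in this case.
\end{proof}

\begin{remark}[Special cases]
For one queue without feedback and $h=1$, $\Psi(b)$ is $\mu$ times the RQ workload of \cite{WY18}.

For a Jackson network, (\ref{jack}) gives $Z^*_{k,i}(\sqrt2)\le\nu/\eta=\rho_i/(1-\rho_i)$.
Equality holds when $n=0$, because then $w_i=1$ and $d_jw_j=0$ for $j\neq i$.
Hence $\Psi(\sqrt2)=E[N]$ for every Jackson network.

If a group consists of one station, increasing $n$ only multiplies $w$ by a constant at most $1$, so the maximum in (\ref{Psi}) is at $n=0$.
When all groups are of this kind, the terms of $\Psi_2$ are the approximate means in \cite[(3.9), (4.17)]{DGX23}.
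The two expressions have the same coefficient for each scv, and they agree when all scv's are $1$.
The levels $n>0$ therefore matter only where several stations have similar loads.
\end{remark}

\section{Decomposing the Reflection Map}\label{sec:decomp}

\subsection{A Comparison with Single Queues}

A \emph{stationary reflected system} is a triple $(Q,Y,\xi)$ of right-continuous $\mathbb R^K$-valued processes on $\mathbb R$ satisfying
\begin{equation}\label{refl}
Q(t)=Q(0)+\xi(t)+R\,(Y(t)-\delta t)\ \ge\ 0
\end{equation}
and the following conditions.
The process $Y$ is continuous and nondecreasing, with $Y(0)=0$ and $\int Q_j\,dY_j=0$ for all $j$.
The process $Q$ and the increments of $\xi$ are jointly stationary, and $E[\xi(t)]=0$.

In such a system,
\begin{equation}\label{EY}
E[Y(t)]=\delta t,\qquad t\ge0 .
\end{equation}
Indeed, each component of $R^{-1}Q(t)-R^{-1}Q(0)$ is a difference of two identically distributed variables, and by (\ref{refl}) it is bounded below by an integrable variable.
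Truncating both variables and using monotone convergence shows that its mean is $0$.

Put $\vartheta\equiv\epsilon_{\min}/(16LT)$.
For each stage $k$ and $i\in\cG(k)$, let $X\equiv w'\xi$ and define
\begin{equation}\label{z}
q(t)\equiv\sup_{s\le t}\Big\{X(t)-X(s)-\frac{\eta}{8m}(t-s)\Big\},\qquad
z\equiv\sup_{t\le0}\{q(t)-\vartheta\nu|t|\}.
\end{equation}
Thus $q$ is the content of a single queue with centered input $X$ and spare capacity $\eta/(8m)$, and $z$ is its recent peak.

\begin{theorem}[Decomposition]\label{thm:decomp}
Every stationary reflected system satisfies
\begin{equation}\label{lower}
E[h'Q(0)]\ge\max_{0\le k<L}\ \sum_{i\in\cG(k)}h_i\sup_{t\ge0}\Big\{\tfrac12E|X_{k,i}(t)|-3\eta_{k,i}t\Big\}.
\end{equation}
If all $z_{k,i}$ are almost surely finite, then almost surely
\begin{equation}\label{upper}
h'Q(0)\le\sum_{k=0}^{L-1}\sum_{i\in\cG(k)}h_iz_{k,i}.
\end{equation}
\end{theorem}

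\begin{proof}
\emph{The lower bound.}
By (\ref{refl}), $X(t)=w'Q(t)-w'Q(0)-d'(Y(t)-\delta t)$.
By (\ref{EY}), $E|Y_j(t)-\delta_jt|\le2\delta_jt$.
So (\ref{flow}) gives
\[
E|X(t)|\le2E[w'Q(0)]+6\eta t .
\]
Take the best $t$ for each $i$, multiply by $h_i$ and sum over $i\in\cG(k)$.
Lemma \ref{lem:alg}(a) gives $\sum_ih_iw_{k,i}'Q(0)\le h'M_kQ(0)\le h'Q(0)$, which proves (\ref{lower}).

\emph{A comparison path.}
For the upper bound we construct a nonnegative path with the same input $\xi$, in which servers are allowed to idle.
For $t\le0$ let $\bar q_{k,i}(t)\equiv z_{k,i}+\vartheta\nu_{k,i}|t|$, so that $0\le q_{k,i}\le\bar q_{k,i}$.
Let $X_k$, $q_k$, $\bar q_k$, $\nu_k$ and $\eta_k$ be the vectors with these components on $\cG(k)$ and zeros elsewhere.
Define
\begin{equation}\label{Qtilde}
\tilde Q(t)\equiv\vartheta|t|\lambda+\sum_{k=0}^{L-1}\Big[F_kq_k(t)+M_{k+1}P'F_k\big(\bar q_k(t)-q_k(t)\big)\Big],\qquad t\le0 .
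\end{equation}
The first term in the bracket is the inventory held back at stage $k$. The second is a safety stock that covers the resulting shortage downstream.
Since $h'M_{k+1}P'\le h'$ and $F_k\le I$,
\begin{equation}\label{Qbounds}
\tilde Q(t)\ge\vartheta|t|\lambda\ge0\qquad\text{and}\qquad h'\tilde Q(0)\le\sum_k\sum_{i\in\cG(k)}h_iz_{k,i}.
\end{equation}

\emph{The path is feasible.}
We claim that $\tilde Y(t)\equiv\delta t+R^{-1}(\tilde Q(t)-\xi(t))$ is nondecreasing on $(-\infty,0]$.
Summing Lemma \ref{lem:alg}(c) over $k$ gives $\xi=\sum_kRH_{k+1}F_kX_k$.
By Lemma \ref{lem:alg}(b), the coefficient of $q_k$ in (\ref{Qtilde}) is also $RH_{k+1}F_k$. Therefore
\begin{equation}\label{Ytilde}
\tilde Y(t)=\delta t-\sum_kH_{k+1}F_k\big(X_k(t)-q_k(t)\big)+R^{-1}\Big[\vartheta|t|\lambda+\sum_kM_{k+1}P'F_k\bar q_k(t)\Big].
\end{equation}

Consider the first sum.
The function $X(t)-q(t)-\eta t/(8m)=\inf_{s\le t}\{X(s)-\eta s/(8m)\}$ is nonincreasing.
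So $X_k-q_k$ increases at rate at most $\eta_k/(8m)$.
Let $\bar\epsilon_g$ be the common value of $2^{\lceil\log_2\epsilon_i\rceil}$ on $\cG_g$.
If $\cG(k)=\cG_g$, Lemma \ref{lem:one} gives $\nu_k\le\sA_k\lambda$ and $\eta_k\le\bar\epsilon_g\sA_k\lambda$.
Let $j\in\cG_{g_0}$. By Lemma \ref{lem:alg}(d), component $j$ of the first sum increases at rate at most
\[
\sum_{g\ge g_0}m\cdot\frac{\bar\epsilon_g\lambda_j}{8m}\le\frac{\bar\epsilon_{g_0}\lambda_j}{4}\le\frac{\delta_j}{2}.
\]

For the last term in (\ref{Ytilde}), Lemma \ref{lem:alg}(b) and (d) give
\[
M_{k+1}P'F_k\nu_k\le\sA_{k+1}P'H_{k+1}F_k\sA_k\lambda\le P'\lambda\le\lambda .
\]
So that term decreases at rate at most $\vartheta(L+1)R^{-1}\lambda\le2\vartheta LT\lambda\le\delta/8$.
This proves the claim.

\emph{The true path is smaller.}
Let $U\equiv R^{-1}(\tilde Q-Q)$. Then $U-(\tilde Y-Y)$ is constant, and $U=\tilde Q-Q+P'U$.
By stationarity, $Q(s)/|s|\to0$ in probability as $s\to-\infty$, and hence almost surely along a subsequence.
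By (\ref{Qbounds}), there is then almost surely an $s<0$ with $\tilde Q(s)\ge Q(s)$, so that $U(s)\ge0$.

Let $f_j\equiv\sup_{s\le t\le0}(-U_j(t))^+$, which is at most $Y_j(0)-Y_j(s)$.
Suppose that $U_j(t)<0$ for some $t\in[s,0]$. Then $Y_j(t)>Y_j(s)$.
So for every $\varepsilon>0$ there is a $u\in[s,t]$ with $Q_j(u)=0$ and $Y_j(u)\ge Y_j(t)-\varepsilon$. It follows that
\[
U_j(t)\ge U_j(u)-\varepsilon=\tilde Q_j(u)+(P'U(u))_j-\varepsilon\ge-(P'f)_j-\varepsilon .
\]
Thus $0\le f\le P'f$, which forces $f=0$.
Hence $h'(\tilde Q(0)-Q(0))=h'RU(0)\ge0$, and (\ref{upper}) follows from (\ref{Qbounds}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:rbm}}

The bound on $J$ follows from the definition of the groups.
A stationary RBM, extended to all times, is a stationary reflected system in which $\xi$ is a driftless Brownian motion with covariance $\Gamma$.
Fix $(k,i)$ and let $\gamma^2\equiv w'\Gamma w$.
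The supremum in (\ref{lower}) is
\[
\sup_{t\ge0}\big\{\gamma\sqrt{t/(2\pi)}-3\eta t\big\}=\frac{\gamma^2}{24\pi\eta}=\frac{Z^*(\sqrt2)}{12\pi}.
\]
Some group contributes at least $\Psi_\Gamma/J$ to (\ref{Psi}), and the lower bound follows.

If $\gamma=0$, then $z=0$. Otherwise, by Brownian scaling, $z$ is distributed as $(8m\gamma^2/\eta)z^\circ$, where
\[
z^\circ\equiv\sup_{t\le0}\{q^\circ(t)-\theta|t|\},\qquad\theta\equiv\frac{8m\vartheta}{\epsilon_i}=\frac{\epsilon_{\min}}{2JT\epsilon_i}\le\frac12,
\]
and $q^\circ$ is a stationary one-dimensional RBM with drift $-1$ and variance $1$.
The maximum of $q^\circ$ on $[-p-1,-p]$ is at most $q^\circ(-p-1)$ plus the range of the driving Brownian motion on that interval.
These two variables are independent, and the first is exponential with rate $2$.
Hence $E[e^{z^\circ}]\le C\sum_{p\ge0}e^{-\theta p}\le 2C/\theta$.
By Jensen's inequality,
\[
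E[z]\le16m\,Z^*(\sqrt2)\log(2C/\theta).
\]
Each group has $m$ stages, so (\ref{upper}) gives the upper bound. \qed

\section{From the Indices of Dispersion to the Bounds}\label{sec:proof}

In this section $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.
By (A3), $1-\rho_{\max}\le\epsilon_j\le\kappa$. Therefore
\begin{equation}\label{sizes}
J\le C\ell,\qquad m\le2\ell,\qquad L\le C\ell^2,\qquad 1/\vartheta\le2^{C\ell}.
\end{equation}

\subsection{The Centered Input}

Let $D_j(t)$ count the service completions at queue $j$, and let $Y_j(t)$ be $\mu_j$ times its idle time, both measured from time $0$.
Let $r_j(t)$ be $\mu_j$ times the unserved part of the most recently drawn service time at $j$.
If $S_j^1,S_j^2,\dots$ are the scaled service times drawn after time $0$, then for $t\ge0$,
\begin{equation}\label{dep}
D_j(t)=\mu_jt-Y_j(t)+\sum_{p=1}^{D_j(t)}(1-S_j^p)+r_j(t)-r_j(0).
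\end{equation}

Let $\cM$ be the pure-jump vector process with $\cM(0)=0$ defined as follows.
At a completion at queue $j$ with destination $j'$ and newly drawn scaled service time $S$, it jumps by
\[
(e_{j'}-P'e_j)+(S-1)Re_j,
\]
where $e_{j'}=0$ if the customer leaves.
Simultaneous completions are taken in the order of the stations.
Given the external arrivals and the past at time $0$, the successive jumps after time $0$ are martingale differences.
Flow balance and (\ref{dep}) give (\ref{refl}) with
\begin{equation}\label{xi}
\xi(t)=\bar A(t)+\cM(t)-R\,(r(t)-r(0)).
\end{equation}
Steps 1 and 2 below show that $r_j(t)$ and $D_j(t)$ are integrable.
Hence $E[\xi(t)]=0$, and the network is a stationary reflected system.
By (\ref{EY}) and (\ref{dep}), $E[D_j(t)]=\lambda_jt$.

For $i\in\cG(k)$, define
\[
\omega\equiv1+\sum_j\beta_j\big(w_j+(Pw)_j\big),\qquad\tau\equiv\omega/\nu .
\]
Then $\sum_j|d_j|\beta_j\le\omega$. By Lemma \ref{lem:alg}(a) and $Ph\le h$,
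\begin{equation}\label{sumomega}
\sum_{i\in\cG(k)}h_i\omega_{k,i}\le3B\qquad\text{for every }k.
\end{equation}

\begin{lemma}[The variance controls the fluctuations]\label{lem:tail}
Under {\rm(A1)--(A3)}, for every $k$, $i\in\cG(k)$ and $t\ge0$,
\begin{align}
\|X(t)\|_\psi&\le C(\sigma(t)+\omega),\label{t1}\\
\Big\|\sup_{0\le s\le\tau}|X(s)|\Big\|_\psi&\le C(\sigma(\tau)+\omega),\label{t2}\\
E|X(t)|&\ge c\,\sigma(t)-C\omega .\label{t3}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{xi}), $X(t)=w'\bar A(t)+w'\cM(t)-d'(r(t)-r(0))$.

\emph{Step 1: service times.}
Integrating (A2) repeatedly in $x$ gives
\begin{equation}\label{mrl}
E\big[((S_j-x)^+)^{p+1}\big]\le(p+1)\beta_jE\big[((S_j-x)^+)^p\big],\qquad p=1,2,\dots
\end{equation}
The time at which a service begins does not depend on its length.
So the law of $r_j(t)$ is a mixture over $x$ of the laws of $S_j-x$ given $S_j>x$.
By (A2) and (\ref{mrl}), $E[r_j(t)^p]\le p!\,\beta_j^p$. Hence
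\begin{equation}\label{res}
\|r_j(t)\|_\psi\le2\beta_j,\qquad\Big\|\sum_j|d_j|r_j(t)\Big\|_\psi\le2\omega .
\end{equation}

Taking $x=0$ in (\ref{mrl}) gives $E[S_j^2]\le2\beta_j$.
Taking $x=1$ and using $S_j-1\ge-1$ gives $E|S_j-1|^p\le\frac12p!\,c_{s,j}^2\beta_j^{p-2}$ for $p\ge2$.
It follows that $E[e^{\theta(S_j-1)}]\le\exp(\theta^2c_{s,j}^2)$ for $|\theta|\le1/(2\beta_j)$.

A jump $\zeta$ of $w'\cM$ at queue $j$ is the sum of $d_j(S-1)$ and an independent centered routing term bounded by $1$.
Its conditional variance is $v_j$, and conditionally
\begin{equation}\label{mgf}
E[e^{\theta\zeta}]\le e^{\theta^2v_j},\qquad|\theta|\le1/(2\omega).
\end{equation}

\emph{Step 2: the martingale.}
For $\theta=1/(2\beta_j)$ we have $E[e^{-\theta S_j}]\le1-\theta+\theta^2\beta_j\le e^{-\theta/2}$. Therefore
\[
\Pr(D_j(t)>p)\le\Pr(S_j^1+\dots+S_j^p\le\mu_jt)\le\exp\Big(-\frac{p-2\mu_jt}{4\beta_j}\Big).
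\]
By (A3), $\|D_j(t)\|_\psi\le C(\lambda_jt+\beta_j)$.
Let $\cV(t)\equiv\sum_jv_jD_j(t)$ and $y\equiv\sigma(t)+\omega$.
Since $v_j\le(Pw)_j+2d_j^2\beta_j$, we have $\sum_jv_j\beta_j\le3\omega^2$. So $\|\cV(t)\|_\psi\le Cy^2$.

By (\ref{mgf}), $\exp(\theta w'\cM(s)-\theta^2\cV(s))$ is a supermartingale for $\theta=\pm1/(2y)$.
The maximal inequality gives
\[
\Pr\Big(\sup_{0\le s\le t}|w'\cM(s)|>2yx+\frac{\cV(t)}{2y}\Big)\le2e^{-x},\qquad x\ge0.
\]
Hence
\begin{equation}\label{mart}
\Big\|\sup_{0\le s\le t}|w'\cM(s)|\Big\|_\psi\le C(\sigma(t)+\omega).
\end{equation}

\emph{Step 3: the upper estimates.}
By (A1) and (\ref{bern}), $\|w'\bar A(t)\|_\psi\le C(\sigma(t)+\omega)$.
With (\ref{res}) and (\ref{mart}), this proves (\ref{t1}).

The arrival counts are nondecreasing, and $r_j$ decreases at rate at most $\mu_j\le\kappa\lambda_j$.
So for $0\le s\le\tau$, (\ref{flow}) gives
\[
|w'\bar A(s)|\le|w'\bar A(\tau)|+\omega,\qquad\sum_j|d_j|r_j(s)\le\sum_j|d_j|r_j(\tau)+2\kappa\omega .
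\]
Together with (\ref{res}) and (\ref{mart}), these prove (\ref{t2}).

\emph{Step 4: the lower estimate.}
Let $\hat X\equiv w'\bar A(t)+w'\cM(t)$.
The two summands are uncorrelated, and the second has variance $E[\cV(t)]=t\sum_j\lambda_jv_j$.
Thus $E[\hat X^2]=\sigma^2(t)$.
If $\sigma(t)\ge\omega$, Steps 2 and 3 give $E[\hat X^4]\le C\sigma^4(t)$. By H\"older's inequality,
\[
E|\hat X|\ge\sigma^3(t)/E[\hat X^4]^{1/2}\ge c\,\sigma(t).
\]
Now (\ref{t3}) follows from (\ref{res}). If $\sigma(t)<\omega$, then (\ref{t3}) is trivial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By (\ref{t3}), the supremum in (\ref{lower}) is at least $3Z^*(c/6)-C\omega$.
Some group contributes at least $\Psi(c/6)/J$ to (\ref{Psi}).
With (\ref{sumomega}), this proves the lower bound in (\ref{main}).

For the upper bound, fix $(k,i)$. We estimate $E[z]$ by dividing the past into intervals of length $\tau$.
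For integers $p,u\ge0$, let $\Xi_{p,u}$ be the supremum of $|X(t)-X(s)|$ over
\[
t\in[-(p+1)\tau,-p\tau],\qquad s\in[-(p+u+1)\tau,-(p+u)\tau].
\]
By stationarity of the increments, (\ref{t1}) and (\ref{t2}), there is a $C_1=C_1(\kappa)\ge1$ such that
\[
\|\Xi_{p,u}\|_\psi\le y_u\equiv C_1\big(\sigma(u\tau)+\sigma(\tau)+\omega\big).
\]
Put $\chi\equiv\epsilon_i/(8m)$, so that $2\vartheta\le\chi\le\kappa$.
Since $\eta\tau/(8m)=\chi\omega$ and $\nu\tau=\omega$, definition (\ref{z}) gives
\[
z\le\chi\omega+\sup_{p,u\ge0}\{\Xi_{p,u}-\chi\omega u-\vartheta\omega p\}.
\]

Let $x\ge1$ and $b\equiv16mC_1x$.
By (\ref{rq}), $C_1x\sigma(u\tau)\le Z^*(b)/(16m)+\chi\omega u/2$ for every $u$.
Applying this for $u$ and for $1$ gives
\[
xy_u\le\frac{Z^*(b)}{8m}+\frac{\chi\omega u}{2}+Cx\omega .
\]
Since $\chi/2\ge\vartheta$, it follows that
\begin{equation}\label{zsum}
z\le\frac{Z^*(b)}{8m}+Cx\omega+\sum_{p,u\ge0}\big(\Xi_{p,u}-xy_u-\vartheta\omega(p+u)\big)^+ .
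\end{equation}

The $(p,u)$ term has mean at most $2e^{-x}y_u\exp(-\vartheta\omega(p+u)/y_u)$, which is increasing in $y_u$.
By Lemma \ref{lem:one} and $\omega\ge1$, we have $\sigma(u\tau)\le\omega\sqrt{2I^*u}$.
So $y_u\le\gamma\omega\sqrt{p+u+1}$, where $\gamma\equiv4C_1\sqrt{I^*}$.
Grouping the terms by $l=p+u$, we see that the sum in (\ref{zsum}) has mean at most
\[
2\gamma\omega e^{-x}\sum_{l\ge0}(l+1)^{3/2}\exp\Big(-\frac{\vartheta\sqrt l}{2\gamma}\Big)\le C\omega e^{-x}\gamma\,(1+\gamma/\vartheta)^5 .
\]
By (\ref{sizes}) and $I^*\le2^\ell$, this is at most $\omega$ for $x=C_2\ell$, with $C_2=C_2(\kappa)$ large enough.
Then $b\le C\ell^2$, and
\[
E[z_{k,i}]\le\frac{Z^*_{k,i}(C\ell^2)}{8m}+C\ell\,\omega_{k,i}<\infty .
\]

Now apply (\ref{upper}).
Each group has $m$ stages, so the first terms contribute at most $\Psi(C\ell^2)/8$.
By (\ref{sumomega}) and (\ref{sizes}), the second terms contribute at most $C\ell LB\le C\ell^3B$. \qed

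\subsection{Proof of Corollary \ref{cor}}

(a) We have $\sigma(ut)\le\sqrt\kappa\,u^\phi\sigma(t)$ for $u\ge1$.
Given $x\ge1$, take $u=(\sqrt\kappa\,x)^{1/(1-\phi)}$. Then
\[
Z^*(xb)=\sup_{t\ge0}\{xb\,\sigma(ut)-\eta ut\}\le uZ^*(b).
\]
Use this to compare $\Psi(c)$ and $\Psi(C\ell^2)$ with $\Psi(\sqrt2)$ in (\ref{main}).

(b) A renewal process is the departure process of a server that is never idle.
As in (\ref{dep}), $\bar A_j(t)$ is a martingale of variance $c_{a,j}^2\lambda_{0,j}t$ plus a difference of two scaled residual lifetimes.
Steps 1 and 2 of Lemma \ref{lem:tail} apply with absolute constants.
They bound the $\psi$-norm of each residual by $2\beta_j$, and that of the martingale by a multiple of $(c_{a,j}^2\lambda_{0,j}t)^{1/2}+\beta_j$.
In particular,
\[
\big|V_j(t)^{1/2}-(c_{a,j}^2\lambda_{0,j}t)^{1/2}\big|\le C\beta_j .
\]
The IDC of a stationary renewal process with finite scv is bounded, so (A1) holds once $\kappa$ exceeds an absolute constant.

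Replacing the IDCs by the scv's changes each $\sigma(t)$ by at most $C\omega$.
With constant IDCs, (\ref{rq}) is proportional to $b^2$.
By (\ref{sumomega}), $|\Psi(b)-b^2\Psi_2/2|\le CbJB$. Substituting this in (\ref{main}) completes the proof. \qed

\section{Examples}\label{sec:examples}

Throughout this section $h=\one$.

\subsection{A Line on Which RQNA Has a Large Error}\label{sec:line}

For queues in series with common traffic intensity $\rho$ and Poisson input of rate $1$, the default RQNA of \cite{WY20} works as follows.
It approximates the IDC of the arrivals to queue $i$ by $\hat I_i$, where $\hat I_1\equiv1$ and
\[
\hat I_{i+1}(t)=u_i(t)\hat I_i(t)+(1-u_i(t))I_{s,i}(\rho t),\qquad u_i(t)\equiv w^*\Big(\frac{(1-\rho)^2t}{\rho(1+c_{s,i}^2)}\Big).
\]
Here $I_{s,i}$ is the IDC of the stationary service process and $w^*$ is their canonical weight function.
Its explicit formula gives $w^*(1/90)\approx0.11$, and $1-w^*(x)\sim1/(2x)$ as $x\to\infty$.
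The mean workload at queue $i$ is then estimated by
\begin{equation}\label{rqna}
\sup_{t\ge0}\Big\{\rho\sqrt{2t\,(\hat I_i(t)+c_{s,i}^2)}-(1-\rho)t\Big\}.
\end{equation}

\begin{proposition}
Consider $K$ queues in series with Poisson input of rate $1$ and all $\rho_i=0.9$.
Let the first server be hyperexponential with balanced means and scv $K$, and let the others be exponential.
For large $K$, we have $\Psi(\sqrt2)\le18K$ and $0.9K\le E[N]\le CK\log^4K$, while the RQNA estimate of $E[N]$ is at least $cK^2$.
The constants are absolute.
\end{proposition}

\begin{proof}
There is one group.
With marking probability $\alpha$, we have $w_j=\alpha(1-\alpha)^{i-j}$ for $j\le i$, $d_i=\alpha$, and $d_j=-\alpha^2(1-\alpha)^{i-j-1}$ for $j<i$.
Summing geometric series over $i$ gives
\[
\Psi(\sqrt2)\le\frac{\rho}{2(1-\rho)}\Big(1+2\sum_jc_{s,j}^2\Big)\le18K .
\]
Also $T=I^*=K$, and we may take $B=2K$.
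Corollary \ref{cor}(b) gives the upper bound on $E[N]$, and $E[N]\ge\sum_j\rho_j$ gives the lower bound.

The first service process has IDC $K-(K-1)(1-e^{-\gamma t})/(\gamma t)$, where $\gamma=2\mu_1/(K+1)$.
Take $t=K+1$. Then $I_{s,1}(\rho t)-1\ge(K-1)/2$ and $1-u_1(t)\ge1/2$.
The other servers have $I_{s,i}\equiv1$. So for large $K$ and $2\le i\le K/100$,
\[
\hat I_i(t)-1\ge\frac{K-1}{4}\,w^*\Big(\frac{K+1}{180}\Big)^{i-2}\ge\frac{K-1}{12}.
\]
At each of these queues, (\ref{rqna}) is at least $(0.9/\sqrt6-0.1)(K+1)\ge K/4$.
RQNA converts a workload $Z$ at such a queue into a mean queue length of at least $Z/\rho-\rho$. Summing over $i$ proves the claim.
\end{proof}

\subsection{Some Logarithmic Loss Is Necessary}

A known theorem on random matchings shows that the logarithms in Theorem \ref{thm:rbm} cannot all be removed.
Place $n$ independent uniform points in the unit square and give them independent fair signs.
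The expected maximum of the sum of the signs over down-sets (sets closed under decreasing either coordinate) is of order $\sqrt n\,\log^{3/4}n$.
By Hall's theorem, this is the up-right matching theorem of Shor \cite{S86} and Leighton and Shor \cite{LS89}.

Let $\mathcal D_K$ be the corresponding expected maximum for independent standard normals on the $K\times K$ grid.
Take $n=\lceil K^2\log K\rceil$ and divide the square into $K^2$ equal cells.
The fullest cell holds $O(\log K)$ points on average, and a down-set splits at most $2K$ cells.
Conditioning on the positions and comparing signs with normals by Jensen's inequality gives
$cK\log^{5/4}K\le C\sqrt{\log K}\,\mathcal D_K+CK\log K$.
So $\mathcal D_K\ge c'K\log^{3/4}K$ for large $K$.

Now consider $K$ Brownian queues in series with $\lambda=\delta=\one$, so that $J=1$ and $T=K$.
Let $f(\Gamma)$ be the mean population.
Applying the one-dimensional reflection formula successively to $Q_1+\dots+Q_j$ gives
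\[
N=\sup_{t_1\le\dots\le t_K\le0}\Big\{t_1-\sum_j\xi_j(t_j)\Big\}.
\]
Thus $f(e_je_j')=1/2$ for each $j$.
Restricting the $t_j$ to multiples of $t/K$ in $[-t,0]$ gives
\[
f(I)\ge\sup_{t\ge0}\{\mathcal D_K\sqrt{t/K}-t\}=\mathcal D_K^2/(4K)\ge c''K\log^{3/2}K .
\]

Suppose that an estimate $\hat f$ is subadditive in $\Gamma$ and satisfies $\hat f/C_-\le f\le C_+\hat f$ for all $\Gamma$.
Then $f(I)\le C_-C_+K/2$, so $C_-C_+\ge2c''\log^{3/2}K$.
This applies to $\Psi_\Gamma$ and to every estimate that is linear in the covariance matrix.
Theorem \ref{thm:rbm} attains $C_-C_+=O(\log^3K)$ for this network.

\subsection{A Three-Station Example}

We finally evaluate the point estimate on the feedback network of \cite{DNR94}, which is also studied in \cite{WY20}.
Poisson arrivals of rate $0.225$ enter station 1, and the routing is $p_{1,2}=1$ and $p_{2,1}=p_{2,3}=p_{3,2}=1/2$.
The traffic intensities in Cases 1--4 are
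\[
(0.675,0.9,0.45),\quad(0.9,0.675,0.9),\quad(0.9,0.675,0.45),\quad(0.9,0.675,0.675).
\]
In each case the maxima in (\ref{Psi}) occur at $n=0$. For instance, in Case 1,
\[
\Psi(\sqrt2)\approx8.772+1.038\,c_{s,1}^2+1.676\,c_{s,2}^2+0.409\,c_{s,3}^2 .
\]

\begin{table}[h]
\centering\small
\caption{The estimate $\Psi(\sqrt2)/0.225$ of the mean total sojourn time. The simulation values reported in \cite{WY20} are in parentheses.}\label{tab}
\medskip
\begin{tabular}{l|cccc}
\hline
$(c_{s,1}^2,c_{s,2}^2,c_{s,3}^2)$&Case 1&Case 2&Case 3&Case 4\\
\hline
$(0,0,0)$&39.0 (40.39)&43.9 (59.58)&35.4 (40.72)&36.2 (42.12)\\
$(2.25,0,0.25)$&49.8 (52.40)&101.0 (91.52)&61.2 (61.68)&60.3 (63.34)\\
$(0.25,0.25,2.25)$&46.1 (44.24)&89.7 (92.42)&43.4 (44.26)&52.2 (50.20)\\
$(0,2.25,2.25)$&59.8 (55.81)&93.1 (98.36)&49.3 (47.72)&63.5 (55.24)\\
$(8,8,0.25)$&135.9 (134.4)&272.8 (213.1)&161.1 (138.7)&173.9 (155.1)\\
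\hline
\end{tabular}
\end{table}

In Table \ref{tab}, the mean absolute relative error is about $9\%$ and the largest is $28\%$.
The corresponding figures for RQNA with feedback elimination are about $6\%$ and $19\%$.
RQNA is therefore the more accurate method on this small network, although our errors are much smaller than the worst-case bounds allow.

\section{Conclusions}\label{sec:concl}

Under (A1)--(A3), the arrival IDCs and service scv's bracket the mean population of an open queueing network through one-dimensional robust queueing calculations.
The losses are a polylogarithmic change in the robustness parameter and an additive burst-size term.
For Brownian networks the loss is a polylogarithmic factor, whatever the covariance matrix.
At this level of accuracy, coupled bottlenecks can be handled by gradual elimination, without solving a multidimensional RBM.

Three questions remain open here.
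The first is to obtain comparable bounds for the queue length at each station.
The second is to remove the lower bound on the traffic intensities in (A3).
The third is to find the best power of $\log T$ for $\Psi_\Gamma$ in equally loaded Brownian networks, which lies between $3/2$ and $3$.

\end{document}
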